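\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}

\title{\bf Closed-form likelihood equations characterize the weighted normal, inverse Gaussian and gamma families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we classify the exponential families on an interval, with analytic sufficient statistics and two or more parameters, in which at least one likelihood equation is algebraic. Up to a monotone transformation of the data, they are the normal and gamma families with a polynomial weight and the inverse Gaussian family with a Laurent polynomial weight. The maximum likelihood estimator is algebraic exactly for the weighted normal and inverse Gaussian families, and rational exactly for their unweighted versions. We also show, under a condition met by the usual models, that even a formula using exponentials and logarithms forces the sufficient statistics to lie on a conic.
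\end{abstract}

\section{Introduction}

This work determines when closed forms exist for the likelihood equations of an exponential family
\begin{align}\label{pdf}
f(x;\eta)=\frac{w(x)\exp\{\eta^\top t(x)\}}{Z(\eta)},\qquad x\in D,\quad \eta\in\Theta\subseteq\R^k,\quad k\geqslant2.
\end{align}
Here $D$ is an open interval, $w$ is continuous and positive, $t=(t_1,\dots,t_k)^\top$ is real analytic, and $1,t_1,\dots,t_k$ are linearly independent. The set $\Theta$ is the interior of $\{Z<\infty\}$ and is assumed nonempty. Since $Z$ is unaffected by a change of the variable $x$, it suffices that these conditions hold after such a change.

Let $m=\nabla\log Z$, and let $\overline t$ be the sample mean of $t$. The likelihood equations are
\begin{align}\label{lik}
c^\top m(\eta)=c^\top\overline t,\qquad c\in\R^k,
\end{align}
and the maximum likelihood (ML) estimator is $m^{-1}(\overline t)$. An analytic function is \emph{algebraic} if it and its arguments satisfy a nonzero polynomial equation. This covers every formula built from arithmetic operations and radicals. We call equation \eqref{lik} algebraic if $c^\top m$ is.

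Our starting point is the weighted exponential family of \citet{VNS},
\begin{align}\label{vns}
f(x;\mu,\sigma)\propto[1+\delta T(x)]\,|T'(x)|\,T(x)^{\mu-1}\exp\{-\mu\sigma T(x)\},\qquad \delta\in\{0,1\},
\end{align}
where $T$ is a positive monotone generator. Its equation for $\sigma$ is algebraic, whereas its equation for $\mu$ contains the digamma function. \citet{VNS} obtain closed-form estimators by keeping the first equation and replacing the second, as \citet{YC} did for the gamma law and \citet{KJ} for the weighted Lindley law. Which other families have an equation that can be kept, and in which of them does nothing need replacing? We prove that Table~\ref{tab} is the complete answer.

\begin{table}[ht]
\caption{The families \eqref{pdf} with an algebraic likelihood equation. The weight $P$ is fixed and positive on $J$, and $r$ counts the independent algebraic equations.}
\label{tab}
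\vspace{0.15cm}
\centering\small
\begin{tabular}{lllllc}
\hline
Type & Density of $T(X)$, up to a constant & $J$ & Weight $P$ & Parameters & $r$\\
\hline\\[-2ex]
N & $P(z)\exp(az-bz^2)$ & $\R$ & polynomial & $a\in\R,\ b>0$ & 2\\[1ex]
IG & $P(z)z^{-1/2}\exp(-az-b/z)$ & $(0,\infty)$ & Laurent polynomial & $a,b>0$ & 2\\[1ex]
G & $P(z)z^{b-1}\exp(-az)$ & $(0,\infty)$ & polynomial, $P(0)\ne0$ & $a,b>0$ & 1\\[0.5ex]
\hline
\end{tabular}
\end{table}

The literature on closed-form estimation is mostly constructive; see \citet{Ebner} and \citet{Ramos} for general methods. Models with a rational ML estimator were characterized by \citet{Huh} for finite sample spaces and by \citet{AGKMS} among centered Gaussian models. The unweighted normal, inverse Gaussian and gamma laws are singled out by several exact identities: exactness of the renormalized saddlepoint approximation \citep{Daniels,BJ} and the coincidence of two classical tests \citep{BBL}. They are also the basic examples in the classes of \citet{BR} and \citet{BNB}. Those results start from a specified identity. Here the polynomial equation, its degree, the statistics and the weight are all unknown, and we know of no earlier classification in this setting.

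The proof studies Laplace expansions along the curve $t(D)$. Their Borel transform is a standard tool \citep{BH}, and the use of monodromy to exclude algebraic integrals goes back to Newton's lemma on ovals; see \citet{ABKVY}. Stationary phase expansions that terminate, and their relation to quadrics, are studied by \citet{Agr} and \citet{KO}. Our expansions need not terminate or even converge, since in type G they contain Stirling's series. We show instead that one algebraic equation makes the singularities of the Borel transform independent of the direction of expansion, and that this determines the curve.

The paper is organized as follows. Section~\ref{sec2} states the results. Section~\ref{sec3} develops the asymptotic expansions. Sections~\ref{sec4} and~\ref{sec5} identify the sufficient statistics and the weights. Section~\ref{sec6} treats rational and elementary estimators, and Section~\ref{sec7} gives estimators for members of Table~\ref{tab}.

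\section{A classification of exponential families}\label{sec2}

The vectors $c$ for which $c^\top m$ is algebraic form a linear space, whose dimension we denote by $r$. The maps $m$ and $m^{-1}$ have the same graph up to a permutation of coordinates. Hence the ML estimator is algebraic if and only if $r=k$. This property is preserved by algebraic reparametrizations, such as the passage from $\eta$ to $(\mu,\sigma)$ in \eqref{vns}.

We say that \eqref{pdf} has type N, IG or G if there is an analytic diffeomorphism $T:D\to J$ such that the laws of $T(X)$ are those of the corresponding row of Table~\ref{tab}. For example, \eqref{vns} has type G, with $P(z)=1+\delta z$, $a=\mu\sigma$ and $b=\mu$.

Multiplying a density by a sufficient statistic amounts to differentiating $Z$. The classical integrals therefore give, for the three types respectively,
\begin{align}\label{Zs}
Z=b^{-1/2}e^{a^2/(4b)}H(a,1/b),\qquad
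Z=e^{-2\sqrt{ab}}H(\sqrt a,\sqrt b),\qquad
Z=\Gamma(b)a^{-b}H(1/a,b).
\end{align}
Here $H$ is a polynomial in types N and G and a Laurent polynomial in type IG. Thus $r=2$ in types N and IG. In type G, $\partial_a\log Z$ is rational, while $\partial_b\log Z+\log a$ is rational in $a$, so $r=1$. Our main result is the converse.

\begin{theorem}\label{main}
A family \eqref{pdf} has $r\geqslant1$ if and only if $k=2$ and the family has type N, IG or G. In particular:
\begin{enumerate}
\item[(i)] the ML estimator is algebraic if and only if the type is N or IG;
\item[(ii)] $0<r<k$ if and only if the type is G;
\item[(iii)] if $k\geqslant3$, no nontrivial likelihood equation is algebraic.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{rat}
The ML estimator of $\eta$ is a rational function of $\overline t$ if and only if, for some analytic diffeomorphism $T$, the laws of $T(X)$ form the normal family or the inverse Gaussian family.
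\end{theorem}

To allow transcendental formulas, we use the functions definable in the structure $\R_{\rm an,exp}$ \citep{DMM}. This class contains the semialgebraic functions, $\exp$, $\log$, $\arctan$ and the restrictions of analytic functions to compact boxes. It is closed under composition, inversion and differentiation.

We say that $t$ has a \emph{peak} at $x_0\in D$ if $t'(x_0)\ne0$ and some $v=c_0^\top t$ has the following properties: $v''(x_0)<0$, and for each neighborhood $V$ of $x_0$ there is $\varepsilon>0$ such that
\[
v(x)\leqslant v(x_0)-\varepsilon(1+\|t(x)\|),\qquad x\in D\setminus V.
\]

\begin{theorem}\label{elem}
Suppose that $t$ has a peak at $x_0$ and that $w$ is analytic near $x_0$. If the map $m^{-1}$ is definable in $\R_{\rm an,exp}$, then $k=2$ and $t(D)$ lies on a conic.
\end{theorem}

The gamma, beta and generalized inverse Gaussian statistics have peaks: take $v=\log x-x$, $v=\log[x(1-x)]$ and $v=-x-1/x$. Hence no analytic weight gives any of these families a definable ML estimator. In particular, this applies to \eqref{vns}.

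\begin{remark}
Theorem~\ref{elem} does not classify the weights. For instance, the densities proportional to $\cosh(z)e^{az-bz^2}$ have elementary likelihood equations that are not algebraic. The condition $k\geqslant2$ is needed throughout, as the exponential tilts of positive stable laws of rational index show.
\end{remark}

\section{Asymptotic behavior of the likelihood equations}\label{sec3}

Until Subsection~\ref{end}, we assume $k=2$ and $r\geqslant1$. After a linear change of $t$, and after absorbing an exponential factor into $w$, we have
\[
t=(u,v)^\top,\quad \eta=(\lambda,\beta)^\top,\quad 0\in\Theta,\quad Z(0)=1,\quad h=\partial_\lambda\log Z\ \text{ algebraic}.
\]
The field $K=\C(\lambda,\beta,h)$ is a finite extension of $\C(\lambda,\beta)$, so it is closed under differentiation. It contains the moments $h_j=\E_\eta(u^j)=\partial_\lambda^jZ/Z$, because
\begin{align}\label{rec}
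h_{j+1}=\partial_\lambda h_j+hh_j.
\end{align}
We write $\nu$ for the law of $u$ at $\eta=0$, which has no atoms, and $F(\lambda)=Z(\lambda,0)$ for its Laplace transform. The restriction of an algebraic analytic function to an affine subspace is algebraic, so $F'/F$ is algebraic.

\subsection{A differential equation for the weight}

\begin{lemma}\label{crit}
The function $u$ has at most one critical point in $D$.
\end{lemma}

\begin{proof}
For a polynomial $g$, the Laplace transform of $g\,d\nu$ is $F\cdot g(\partial_\lambda+F'/F)1$. Along $\lambda=i\tau$, $\tau\to+\infty$, we have $|F|\leqslant1$, and $F'/F$ has a convergent Puiseux expansion.

Suppose first that $F'/F=S+O(\tau^{-\varepsilon})$ with $S\in\C$ and $0<\varepsilon\leqslant1$. For $g(u)=|u-S|^{2j}$, the transform of $g\,d\nu$ is then $O(\tau^{-j\varepsilon})$. Otherwise $|F'/F|$ grows like a positive power of $\tau$, and $F^{(j)}/F\sim(F'/F)^j$. Every $F^{(j)}$ is bounded on the imaginary axis, so $F$ and its derivatives decay faster than any power. In that case put $S=0$.

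In both cases $|u-S|^{2j}d\nu$ has an integrable Fourier transform for large $j$. Thus $\nu$ has a locally bounded density away from $S$. If $u'(x)=0$, the interval of radius $\varepsilon$ about $u(x)$ has $\nu$-mass at least a constant times $\sqrt\varepsilon$ as $\varepsilon\to0$. Hence every critical value equals $S$. Critical points are isolated and consecutive ones have different values, so there is at most one.
\end{proof}

Let $d$ be the least integer for which $h_0,\dots,h_d$ are linearly dependent over $\C(\lambda,\beta)$. There are polynomials $a_{ij}$, with some $a_{id}\ne0$, such that
\begin{align}\label{ode}
\sum_{i}\sum_{j=0}^d a_{ij}(\beta)\lambda^ih_j=0.
\end{align}

\begin{lemma}\label{branch}
Some arc of $t(D)$ is the graph of an analytic function $v(u)$ over an interval $I$, where $y=dv/du$ is nonconstant and algebraic. There is an analytic $\omega>0$ on $I$ such that
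\begin{align}\label{adj}
\sum_{i,j}a_{ij}(\beta)(-\partial_u-\beta y)^i(u^j\omega)=0\quad\text{for all }\beta,
\end{align}
and $\omega$ continues analytically along every path in $\C$ that avoids a certain finite set. If $v$ is a function of $u$ on all of $D$, then $\omega$ is the density of $\nu$ on $I$.
\end{lemma}

\begin{proof}
For small $\beta$, let $\nu_\beta$ be the measure with Laplace transform $Z(\cdot,\beta)$. By \eqref{ode}, it is annihilated as a distribution by $L_\beta=\sum a_{ij}(\beta)(-\partial_u)^iu^j$. By Lemma~\ref{crit}, on a suitable interval $I$ its density is a sum of one or two terms $\omega_l(u)e^{\beta v_l(u)}$, with $\omega_l>0$ and $v_l$ analytic. After merging equal branches and shrinking $I$, we may assume that $v_1-v_2$ has no zero when there are two terms.

Choose two values of $\beta$ with $L_\beta\ne0$, and shrink $I$ to avoid the zeros of the two leading coefficients. Both densities are then analytic on $I$, and hence so are the $\omega_l$. Now $L_\beta(\omega_le^{\beta v_l})$ is $e^{\beta v_l}$ times a polynomial in $\beta$, so the terms vanish separately. This gives \eqref{adj} for $(v,\omega)=(v_1,\omega_1)$.

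Write $a_{ij}=\sum_la_{ijl}\beta^l$, and let $N$ be the largest value of $i+l$ that occurs. The coefficient of $\beta^N$ in \eqref{adj} gives the nontrivial relation $\sum_{i+l=N}a_{ijl}(-y)^iu^j=0$. Thus $y$ is algebraic. It is nonconstant because $1,u,v$ are linearly independent analytic functions on $D$. Finally, for a fixed $\beta$, the function $\omega e^{\beta v}$ solves a linear differential equation with polynomial coefficients, and $v=\int y\,du$. Both continue along paths avoiding a finite set, and so does $\omega$.
\end{proof}

\subsection{Laplace series and their Borel transforms}\label{laplace}

The constructions of this subsection apply to any analytic functions $v(u)$ and $\omega(u)>0$, with $y=v'$ nonconstant. For $\theta$ in a small complex disc $U$, let $u_0=u_0(\theta)$ be a holomorphic solution of $y(u_0)=\theta$. Put
\[
s=\theta(u-u_0)-v(u)+v(u_0)=\xi^2,
\]
where $\xi$ is a local coordinate at $u_0$ depending holomorphically on $\theta$. If $g\,du=\sum_jg_j(\theta)\xi^j\,d\xi$, define the formal series
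\[
\langle g\rangle=\sum_{j\geqslant0}\Gamma(j+\tfrac12)\,g_{2j}(\theta)\,\beta^{-j},\qquad M_j(\theta)=\langle u^j\omega\rangle.
\]
Thus $\beta^{-1/2}\langle g\rangle$ is the Laplace series of $\int ge^{-\beta s}du$. We have
\begin{align}\label{rules}
\langle g'+\beta(y-\theta)g\rangle=0,\qquad
\langle ug\rangle=(u_0-\beta^{-1}\partial_\theta)\langle g\rangle,
\end{align}
where in the second identity $g$ does not depend on $\theta$. The first follows by expanding $dg-2\beta\xi g\,d\xi$ and using $\Gamma(x+1)=x\Gamma(x)$. For the second, let $\dot u$ be the $\theta$-derivative of $u$ at fixed $\xi$. Then $(\theta-y)\dot u=u_0-u$, and the first identity gives $\partial_\theta\langle g\rangle=\langle(g\dot u)'\rangle=\beta\langle(u_0-u)g\rangle$.

Let $u_\pm(s)$ be the values of $u$ at $\xi=\pm\sqrt s$, and put
\begin{align}\label{R}
\rho_\pm=\pm\omega(u_\pm)\frac{du_\pm}{ds},\qquad R_j(s;\theta)=u_+^j\rho_++u_-^j\rho_-.
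\end{align}
Then $R_j$ is obtained from $M_j$ by the Borel substitution $\beta^{-l}\mapsto s^{l-1/2}/\Gamma(l+\frac12)$. Moreover, $u_+$ and $u_-$ are the roots of
\begin{align}\label{quad}
(R_0R_2-R_1^2)u^2-(R_0R_3-R_1R_2)u+(R_1R_3-R_2^2)=0,
\end{align}
whose leading coefficient $\rho_+\rho_-(u_+-u_-)^2$ is not identically zero.

\begin{lemma}\label{conv}
Let $\theta$ and $u_0$ be real, with $v''(u_0)<0$. Suppose that, near $(u_0,v(u_0))$, the law of $(u,v)$ at $\eta=0$ is the measure $\omega\,du$ on the graph of $v$. Suppose also that $s$ has a positive lower bound on the support outside each neighborhood of this point. Then, for each polynomial $g(u,v)$,
\begin{align}\label{asy}
\E_{(-\beta\theta,\beta)}(g)\sim\langle g\omega\rangle/M_0,\qquad\beta\to+\infty.
\end{align}
If all these series converge, each $\sqrt s\,R_j(s;\theta)$ is an entire function of exponential type.
\end{lemma}

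\begin{proof}
Formula \eqref{asy} is Laplace's method. The definition gives $\langle s\omega\rangle=(1/(2\beta)-\partial_\beta)M_0$. Taking $g=s$ shows that $\partial_\beta\log M_0$ converges, and hence so does $M_0$. Taking $g=u^j$ then shows that $M_j$ converges. The Borel substitution gives the conclusion.
\end{proof}

\subsection{Changing the direction of expansion}

We return to the pair $(v,\omega)$ of Lemma~\ref{branch}. The series $M_j$ may diverge, but their dependence on $\theta$ is governed by convergent series.

\begin{lemma}\label{key}
After shrinking $U$, the following holds for all $\theta,\theta'\in U$. If every $R_l(\cdot\,;\theta')$ continues holomorphically along a path issuing from $0$, including its endpoint, then $u_++u_-$ and $u_+u_-$, computed at $\theta$, continue meromorphically along that path.
\end{lemma}

\begin{proof}
Put $\lambda=-\beta\theta$, so that $\partial_\lambda=-\beta^{-1}\partial_\theta$, and let $\nabla=u_0+\partial_\lambda$. By \eqref{rules}, $M_{j+1}=\nabla M_j$ and $\lambda\langle g\rangle=\langle(-\partial_u-\beta y)g\rangle$. Hence \eqref{adj} gives
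\begin{align}\label{odeM}
\sum_{i,j}a_{ij}(\beta)\lambda^iM_j=0.
\end{align}

Since $h_0,\dots,h_{d-1}$ are linearly independent over $\C(\lambda,\beta)$, there are embeddings $\sigma_1,\dots,\sigma_d$ of $K$ into an algebraic closure of $\C(\lambda,\beta)$ such that the matrix $W=(\sigma_ih_j)_{j<d}$ is invertible. Shrink $U$ so that the $\sigma_ih$ and the entries of $W^{-1}$ are Laurent series in some $\beta^{-1/N}$, with coefficients holomorphic on $U$, converging uniformly in $\theta$ for large $|\beta|$. By \eqref{rec}, the $\sigma_ih_j$ are convergent series too.

Define formal series $c_1,\dots,c_d$ by
\begin{align}\label{ci}
M_j=\sum_{i=1}^d(\sigma_ih_j)\,c_i,\qquad j<d.
\end{align}
By \eqref{ode} and \eqref{odeM}, this also holds for $j=d$. Applying $\nabla$ and using \eqref{rec}, we get $\sum_i(\sigma_ih_j)[\nabla c_i-(\sigma_ih)c_i]=0$ for $j<d$. Thus $\nabla c_i=(\sigma_ih)c_i$. It follows that \eqref{ci} holds for all $j$, and that
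\[
\partial_\theta c_i=\beta(u_0-\sigma_ih)\,c_i.
\]
If $c_i\ne0$, comparison of leading terms shows that $\beta(u_0-\sigma_ih)$ contains no positive power of $\beta$. Therefore
\[
c_i(\theta)=c_i(\theta')\exp\int_{\theta'}^\theta\beta(u_0-\sigma_ih)\,d\theta,
\]
and the exponential is a convergent series in $\beta^{-1/N}$. Expressing $c_i(\theta')$ through $W^{-1}$, we obtain
\[
M_j(\theta)=\sum_{l<d}b_{jl}(\beta)M_l(\theta')
\]
with convergent Laurent series $b_{jl}$. The $M_j$ contain only integer powers of $\beta$, so the fractional powers in $b_{jl}$ may be discarded.

Under the Borel substitution, multiplication by $\beta$ becomes $d/ds$. Multiplication by a convergent series $\sum_{l\geqslant1}b_l\beta^{-l}$ becomes $R\mapsto\int_0^sB(s-s')R(s')\,ds'$, where $B(s)=\sum b_ls^{l-1}/(l-1)!$ is entire. Both operations preserve holomorphic continuation along a given path. So every $R_j(\cdot\,;\theta)$ continues along the path, and \eqref{quad} completes the proof.
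\end{proof}

\section{The sufficient statistics}\label{sec4}

\begin{proposition}\label{curve}
Either $t(D)$ lies on a conic, or $u>0$ and $v=\log u$ after replacing $u$ by an affine function of $u$ and $v$ by an affine function of $(u,v)$.
\end{proposition}

The proof occupies this section. Since $t$ is analytic, it suffices to establish the relation on the arc of Lemma~\ref{branch}. A quadratic relation with complex coefficients is enough, because its real and imaginary parts also hold.

Let $\mathcal C$ be the compact Riemann surface of the field $\C(u,y)$. The map $(u,y)$ is injective on $\mathcal C$ outside a finite set. Choose a finite set $E\subset\mathcal C$ that contains the zeros and poles of $du$ and the poles of $y$, and such that $\omega$ continues along every path in $\mathcal C\setminus E$. Shrink $U$ so that it contains no point of $y(E)$ and no critical value of $y$. For $\theta\in U$, consider the meromorphic form
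\[
\alpha_\theta=(\theta-y)\,du=ds.
\]
Its orders at the points of $E$ do not depend on $\theta$. Its other zeros are the points of $y^{-1}(\theta)$, which are simple and move holomorphically with $\theta$. One of them, $p_0=p_0(\theta)$, corresponds to $u_0(\theta)$. In particular, the number of zeros does not depend on $\theta$.

\subsection{Case of one zero}

Here $y$ has degree one, so $u$ is a rational function of $y$. The derivative $du/dy$ has no finite zero, and so equals $1/Q(y)$ for a polynomial $Q$. The order of $\alpha_\theta$ at $y=\infty$ is $\deg Q-3$, which gives $\deg Q\leqslant3$. Also $Q$ has no simple root, because $du$ has no residues. Hence $Q$ is proportional to $1$, $(y-y_0)^2$ or $(y-y_0)^3$.

Integrating $dv=y\,du$ gives a parabola in the first and third cases. In the second case $y=y_0+c/(u-u_1)$, where $c\ne0$ and the constants are real because $y$ is real on $I$. Then $u-u_1=C\exp\{(v-y_0u)/c\}$ for a real $C\ne0$. This identity extends to $D$ and gives the second alternative of the proposition.

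\subsection{Case of several zeros}

Let $\mathcal C^\circ$ be $\mathcal C$ without the poles of $\alpha_\theta$. Every pole of $u$ is among them, so $\mathcal C^\circ\ne\mathcal C$. The periods of $\alpha_\theta$ on $\mathcal C^\circ$ form a countable group $\Pi$, which does not depend on $\theta$ because $du$ is exact. Let $\iota$ be the local involution $\xi\mapsto-\xi$ at $p_0$. We show that it extends to $\mathcal C^\circ$ for all but countably many $\theta$.

\paragraph{Step 1: choice of $\theta$.}
Call the points of $y^{-1}(\theta)\cup(E\cap\mathcal C^\circ)$ \emph{marked}. For each marked point $p$, choose a holomorphic determination of $s_p(\theta)=\int_{p_0}^p\alpha_\theta$, and let
\[
\Sigma_\theta=\bigcup_{p\text{ marked}}(s_p(\theta)+\Pi).
\]
This set is countable. Since $\alpha_\theta$ vanishes at the moving endpoints, $s_p'(\theta)=u(p)-u_0$. For $p\ne p_0$ this derivative is not identically zero. Indeed, if $p\in E$, then $u(p)$ is constant and $u_0$ is not. If $y(p)=\theta$, the assertion follows from the generic injectivity of $(u,y)$. Fix $\theta'\in U$. Then all but countably many $\theta\in U$ satisfy
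\begin{align}\label{generic}
s_p(\theta)\notin\Sigma_{\theta'}\quad\text{for every marked }p\ne p_0.
\end{align}
Fix such a $\theta$.

\paragraph{Step 2: lifting paths.}
All paths below are piecewise smooth. The length element $|\alpha_\theta|$ makes $\mathcal C^\circ$ complete, because poles are at infinite distance. Consider a path in the $s$-plane that starts at $0$ and afterwards avoids $\Sigma_\theta$. Its two lifts from $p_0$ cannot leave $\mathcal C^\circ$ or reach a marked point. They therefore exist along the whole path, and every $R_j(\cdot\,;\theta)$ continues along it by \eqref{R}. If the endpoint is allowed to lie in $\Sigma_\theta$, the lifts still have limits in $\mathcal C^\circ$. The same statements hold for $\theta'$.

Let $\mathcal B$ be the countable set of $p\in\mathcal C^\circ$ with $\int_{p_0}^p\alpha_\theta\in\Sigma_\theta\cup\Sigma_{\theta'}$. Call a path in $\mathcal C^\circ$ \emph{admissible} if it meets $\mathcal B$ at most at its ends. Since $\mathcal B$ is countable, any two points of a connected open set are joined within it by an admissible path. An admissible path from $p_0$ is one lift of its image in the $s$-plane, and the other lift continues $\iota$ along it.

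\paragraph{Step 3: arrival at another zero.}
Take an admissible path from $p_0$ to a zero $p\ne p_0$ of $\alpha_\theta$, and let $s_1$ be the endpoint of its image. By \eqref{generic}, the image avoids $\Sigma_{\theta'}$ after its start, including at $s_1$. By Lemma~\ref{key}, the polynomial $(u-u_+)(u-u_-)$ has coefficients meromorphic near $s_1$.

Choose a coordinate $\zeta$ at $p$ with $s-s_1=\zeta^\kappa$, where $\kappa\geqslant2$. The $\kappa$ local inverses of $s$ give $\kappa$ germs $u(s)$. These germs are distinct, because a germ $u(s)$ determines $y=\theta-1/u'(s)$ and hence the germ of the lift. They are all continuations of $u_+$ around $s_1$, so they are all roots of the same quadratic. Consequently $\kappa=2$, and the continuation of $\iota$ is $\zeta\mapsto-\zeta$ near $p$, whichever admissible path was used.

\paragraph{Step 4: extension of $\iota$.}
Take two admissible paths from $p_0$ to a point outside $\mathcal B$, and prolong both by the same admissible path to a zero $p\ne p_0$. By Step 3 the two continuations of $\iota$ agree near $p$, so they agreed before the prolongation. Thus $\iota$ has a well-defined germ at every point outside $\mathcal B$.

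Near a point of $\mathcal B$, Step 2 shows that $\iota$ is a branch of $\zeta\mapsto\zeta^{\kappa/\kappa'}$ in suitable coordinates, with positive integers $\kappa,\kappa'$. It returns to itself along a small circle avoiding $\mathcal B$, so it is holomorphic there. We obtain a holomorphic map $\iota_\theta:\mathcal C^\circ\to\mathcal C^\circ$. By the identity theorem, it is a nontrivial involution preserving $\alpha_\theta$. By Step 3, all zeros of $\alpha_\theta$ are simple and are fixed by $\iota_\theta$.

\paragraph{Step 5: identification of the curve.}
The fixed points $p_0(\theta)$ form an uncountable set, while each $\iota_\theta$ has isolated fixed points. So $\mathcal C^\circ$ has infinitely many automorphisms. A compact Riemann surface with a nonempty finite set removed has this property only if it is $\C$ or $\C\setminus\{0\}$. A nontrivial involution of $\C$ has only one fixed point. Hence $\mathcal C^\circ=\C\setminus\{0\}$ and $\iota_\theta(\zeta)=c_\theta/\zeta$.

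It follows that $\alpha_\theta$ has exactly two zeros, both simple, so its poles have total order four. The involution exchanges the poles $0$ and $\infty$. They are therefore double and have equal residues, which vanish by the residue theorem. Thus $\alpha_\theta=d(A_\theta\zeta+B_\theta/\zeta)$. Using two values of $\theta$, we find that $u$ and $v$ are linear combinations of $1$, $\zeta$ and $1/\zeta$. They satisfy a quadratic equation, and Proposition~\ref{curve} is proved.\hfill$\square$

\section{The weights}\label{sec5}

\begin{lemma}\label{entire}
If $F$ is entire of order at most two, then $\nu$ has a density $P(z)e^{az-bz^2}$ on $\R$, where $P$ is a polynomial and $b>0$.
\end{lemma}

\begin{proof}
The function $F'/F$ is algebraic and meromorphic, hence rational. So $F=He^Q$ with real polynomials $H$ and $Q$, and $\deg Q\leqslant2$. Since $F$ is bounded on the imaginary axis and $\nu$ is not a point mass, the quadratic coefficient of $Q$ is positive. Fourier inversion gives the result.
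\end{proof}

\subsection{Case of a conic}

We first show that $\ell=\E_\eta(v)$ is also algebraic. Write the conic as $Av^2+(Bu+C)v+q_0(u)=0$. Taking expectations gives
\[
A(\ell^2+\partial_\beta\ell)+(Bh+C)\ell\in K.
\]
If $A=0$, then $Bh+C\not\equiv0$, so $\ell\in K$. If $A\ne0$, apply $\partial_\lambda$ and use $\partial_\lambda\ell=\partial_\beta h\in K$ to get
\[
(2A\partial_\beta h+B\partial_\lambda h)\,\ell\in K.
\]
The coefficient of $\ell$ is ${\rm Cov}_\eta(u,2Av+Bu)$. If it vanished identically, the joint Laplace transform of $u$ and $2Av+Bu$ would factor, and these variables would be independent. This is impossible, since the second has no atoms but takes at most two values given the first. Hence $\ell\in K$.

We may therefore make any affine change of $(u,v)$. The conic is nondegenerate because $t(D)$ is not contained in a line.

\paragraph{Ellipse.} Here $u$ is bounded, which contradicts Lemma~\ref{entire}.

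\paragraph{Parabola.} Take $v=u^2$. For small $\varepsilon>0$ we have $|F(\lambda)|\leqslant e^{|\lambda|^2/(4\varepsilon)}Z(0,\varepsilon)$. By Lemma~\ref{entire}, the laws of $u$ have the form in row N.

\paragraph{Hyperbola.} Take $u>0$ and $v=-1/u$. By Lemma~\ref{branch}, $\nu$ has a positive analytic density $\omega$ on an interval, which contains $1$ after rescaling. Lemma~\ref{conv} applies for real $\theta$ near $1$, with $u_0=\theta^{-1/2}$. The expectations in \eqref{asy} are algebraic in $\beta$, so their expansions converge.

At $\theta=1$ we have $s=(u-1)^2/u$ and $u_-=1/u_+$. Solving \eqref{R} for $\rho_+$ gives
\[
G(u):=u^{1/2}\omega(u)=\frac{\sqrt s\,R_1-u^{-1}\sqrt s\,R_0}{u-1}
\]
for $u$ slightly larger than $1$. Since $\omega$ is analytic at $1$, the function $G$ extends holomorphically to $\C\setminus\{0\}$, with $\log|G(u)|\leqslant C(|u|+|u|^{-1})$.

By \eqref{rules} and \eqref{asy},
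\[
h(-\beta\theta,\beta)=u_0-\beta^{-1}\partial_\theta\log\{u_0^{3/2}\omega(u_0)\}+O(\beta^{-2}).
\]
The Puiseux coefficients of an algebraic function of $(\theta,\beta)$ are algebraic in $\theta$. So $G'/G$ is algebraic, and being single-valued it is rational. With the growth bound, this gives $G(u)=P(u)e^{-a_0u-b_0/u}$ for a real Laurent polynomial $P$ and real $a_0,b_0$.

It remains to show that this formula describes $\nu$ on all of $(0,\infty)$. Let
\[
Z^*(\lambda,\beta)=\int_0^\infty u^{-1/2}G(u)e^{\lambda u-\beta/u}du,
\]
which converges when $-\lambda$ and $\beta$ are large. By \eqref{Zs}, its logarithmic gradient is algebraic. By Laplace's method, the logarithmic gradients of $Z$ and $Z^*$ have the same expansion along each ray $(-\beta\theta,\beta)$ with $\theta$ near $1$. Algebraic functions with the same expansion coincide. Hence $Z^*/Z$ is constant on an open set, and uniqueness of Laplace transforms shows that the laws of $u$ have the form in row IG.

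\subsection{Case $v=\log u$}

For $\lambda<0$ and $\beta\geqslant0$ we have $Z(\lambda,\beta+1)=\partial_\lambda Z(\lambda,\beta)$. Therefore
\[
h(\lambda,\beta+1)=h+\partial_\lambda h/h\in K.
\]
For all but finitely many $\lambda_0<0$, the algebraic function $g(\beta)=h(\lambda_0,\beta)$ thus satisfies $g(\beta+1)\in\C(\beta,g)$. Its set of branch points in $\C$ is finite and is mapped into itself by $\beta\mapsto\beta-1$, so it is empty. Hence $g=A/B$ with coprime polynomials $A$ and $B$.

Write $F(\lambda_0+x)=\sum_jf_jx^j$. Then $f_j=Z(\lambda_0,j)/j!$, and
\begin{align}\label{hyp}
(j+1)B(j)f_{j+1}=A(j)f_j.
\end{align}
The radius of convergence is positive, so $\deg A\leqslant\deg B+1$. If $\deg A\leqslant\deg B$, then $F$ is entire of exponential type, which contradicts Lemma~\ref{entire} because $u>0$. So $N=\deg A=\deg B+1$, and the radius is finite. By monotone convergence it equals $a_0-\lambda_0$, where $a_0=\sup\{\lambda:F(\lambda)<\infty\}$.

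With $\vartheta=x\,d/dx$, recurrence \eqref{hyp} is the hypergeometric equation
\[
\vartheta B(\vartheta-1)F=xA(\vartheta)F
\]
of order $N$. Its only possible singular points are $\lambda=\lambda_0$, $a_0$ and $\infty$, and they are regular. Using two values of $\lambda_0$, we see that $F$ continues along every path in $\C\setminus\{a_0\}$, with polynomial growth in sectors at $a_0$ and $\infty$.

We use a classical consequence of the index theorem for differential operators \citep{Mal}: an equation of order $N$ with holomorphic coefficients has at least $N-1$ independent holomorphic solutions at a simple zero of its leading coefficient. This applies at $a_0$. Let $\mathcal M$ be the monodromy there. Either $\mathcal M$ is the identity, or $\mathcal M-1$ has rank one and its kernel consists of the holomorphic solutions. In the latter case, let $\chi$ be the remaining eigenvalue. A single-valued function on $\C\setminus\{a_0\}$ with polynomial growth at both ends is a Laurent polynomial in $a_0-\lambda$. This leaves three possibilities.
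\begin{itemize}
\item If $\mathcal M=1$, then $F$ is a Laurent polynomial.
\item If $\chi\ne1$, then $F_1=(\mathcal MF-F)/(\chi-1)$ is a power of $a_0-\lambda$ times a Laurent polynomial, and $F-F_1$ is a polynomial.
\item If $\mathcal M\ne1$ and $\chi=1$, then $H=(\mathcal MF-F)/(2\pi i)$ is a polynomial, and $F-H\log(a_0-\lambda)$ is a Laurent polynomial.
\end{itemize}
In each case, for $j$ large, $F^{(j)}$ is a finite sum $\sum_{l\geqslant0}c_l(a_0-\lambda)^{-c-l}$ with ${\rm Re}\,c>0$. Laplace inversion gives $z^j\nu(dz)=z^{c-1}P(z)e^{-a_0z}dz$ for a polynomial $P$. As $\nu$ is real, so are $c$ and $P$. Hence the laws of $u$ have the form in row G.

\subsection{Proof of Theorem \ref{main}}\label{end}

Sufficiency was shown in \eqref{Zs}. Suppose that $k=2$ and $r\geqslant1$, and let $T$ be the final choice of $u$ above. We have shown that $T$ takes values in $J$ and that $T(X)$ has a density as in Table~\ref{tab}. This density is locally bounded on $J$, so $T$ has no critical point. It is positive almost everywhere, so the interval $T(D)$ equals $J$. Finally, $w>0$ gives $P>0$ on $J$.

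Now suppose that $k\geqslant3$, that $0\in\Theta$, and that $\E_\eta(t_1)$ is algebraic. For each small $\varepsilon$, the case $k=2$ applies to the statistics $(t_1,t_2)$ with weight $we^{\varepsilon t_3}$. The curve $(t_1,t_2)(D)$ determines the type. It also determines $T$, up to an affine map in type N, up to $T\mapsto cT^{\pm1}$ in type IG, and up to scaling in type G. These changes preserve the rows of Table~\ref{tab}, so one $T$ serves for all $\varepsilon$. Dividing the density for $\varepsilon$ by the density for $0$, we obtain
\[
\varepsilon t_3-\log Q_\varepsilon(T)\in{\rm span}(1,t_1,t_2),
\]
with $Q_\varepsilon$ rational. Thus $dt_3/dT$ is rational in $T$. At any point of $\C$, except $T=0$ in type G, its residue times $\varepsilon$ equals the order of $Q_\varepsilon$. This is an integer for every small $\varepsilon$, and so it is zero. Hence $Q_\varepsilon$ is constant, or a monomial in type G. It follows that $t_3\in{\rm span}(1,t_1,t_2)$, a contradiction.\hfill$\square$

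\section{Rational and elementary estimators}\label{sec6}

\begin{proof}[Proof of Theorem \ref{rat}]
The normal and inverse Gaussian ML estimators are well known to be rational. Conversely, suppose that $m^{-1}$ is rational. By Theorem~\ref{main}, the type is N or IG. The statistics lie on the conic $q=0$, where $q=v-u^2$ or $q=1-uv$, and so $q(\partial_\eta)Z=0$. We continue $Z$ to complex parameters by \eqref{Zs}, with $b\ne0$ in type N and $ab\ne0$ in type IG.

We claim that $q(m)\ne0$ wherever $Z\ne0$. By Laplace's method, each point of $t(D)$ is a limit of $m(\eta)$ with $\eta\to\infty$. So some component of $m^{-1}$, written in lowest terms as $N_1/N_2$, has $N_2$ divisible by $q$. The identity $N_1(m)=\eta_iN_2(m)$ persists under continuation.

If the claim fails, there is a smooth piece of complex curve on which $Z\ne0$ and $q(m)=0$. On it $N_1(m)=0$ as well. Since $N_1$ and $q$ have finitely many common zeros, $m$ equals a constant $m^0$ on this curve. Then, for a suitable $C$, the function $Z-Ce^{\eta^\top m^0}$ solves $q(\partial_\eta)(\cdot)=0$ and vanishes on the curve together with its gradient. It is not identically zero, so uniqueness in the Cauchy--Kowalevski theorem forces the curve to be characteristic. That is, $b$ is constant on it in type N, and $a$ or $b$ is constant on it in type IG. By \eqref{Zs}, $Z$ is not the exponential of an affine function on such a line. This proves the claim.

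In type N we have $q(m)=\partial_a^2\log Z$. For fixed $b>0$, the rational function $a\mapsto a/(2b)+H_a/H$ has only simple poles, including at infinity, and by the claim it has no critical points. It therefore has degree one, so $H$ has no roots in $a$. Since $\deg_aH=\deg P$, the weight is constant.

In type IG put $A=\sqrt a$ and $B=\sqrt b$. Then $Z=e^{-2AB}H(A,B)$, $Z_{AB}=4ABZ$, and $q(m)=\partial_a\partial_b\log Z$. The function $H$ cannot vanish on a line $A=A_0\ne0$. Otherwise $Z=(A-A_0)^jg(B)+\cdots$ with $j\geqslant1$, and the differential equation would give $g'=0$, although $g$ is $e^{-2A_0B}$ times a nonzero Laurent polynomial. Hence, for generic $B$, the rational function
\[
A\longmapsto\partial_B\log Z=-2A+H_B/H
\]
has simple poles at infinity and at every nonzero root of $H(\cdot,B)$. By the claim, its only possible critical point is $A=0$. A rational function of degree at least two has at least two critical points, so the degree is one and $H(\cdot,B)$ has no nonzero root. By symmetry, $H$ is a multiple of a monomial $A^iB^j$.

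The equation $Z_{AB}=4ABZ$ now gives $ij=0$ and $i+j=-1$. So $P(z)$ is proportional to $1/z$ or to $1$, which means that $T(X)$ or $1/T(X)$ is inverse Gaussian.
\end{proof}

We use two further published results. First, if a function definable in $\R_{\rm an,exp}$ has an asymptotic expansion $\sum_{j\geqslant0}c_j\beta^{-j}$ as $\beta\to+\infty$, then this series converges for large $\beta$ \citep[Section 5]{DMM}. Those authors used this fact to prove that the gamma function is not definable. Second, a closed analytic curve in $\C^2$ whose area in the ball of radius $R$ is $O(R^2)$ is algebraic \citep{Stoll}.

\begin{proof}[Proof of Theorem \ref{elem}]
Assume $0\in\Theta$. Let $v=c_0^\top t$ be as in the definition of a peak, and let $u=c^\top t$ with $u'(x_0)\ne0$. The hypotheses of Lemma~\ref{conv} hold for all small real $\theta$. The expectations in \eqref{asy} are polynomials in $m$ and its derivatives. They are definable, so their expansions converge, and each $\sqrt s\,R_j$ is entire.

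Multiply \eqref{quad} by $s$, and regard $s=\theta u-v+{\rm const}$ as an affine function on $\C^2$. We obtain an entire function of $(u,v)$ that vanishes on the arc near $x_0$. Let $\mathcal V$ be the smallest closed analytic subset of $\C^2$ containing this arc. It is an irreducible curve and is not a line. By \eqref{quad}, for each small real $\theta$, the function $\theta u-v$ takes every value outside a discrete set at most twice on $\mathcal V$.

Use two of these functions as coordinates. The area of a complex curve is the sum of the areas of its coordinate projections, counted with multiplicity. So the area growth is $O(R^2)$, and $\mathcal V$ is algebraic. For all but finitely many $\theta$, the degree of $\mathcal V$ is the number of points in a generic fiber of $\theta u-v$. Thus $\mathcal V$ is a conic.

The hypotheses persist under small changes of $c$ and $c_0$, with $x_0$ replaced by the nearby maximizer. Hence $t(D)$ lies on an irreducible algebraic curve whose generic plane projection is a conic. A generic projection preserves the degree, and a curve of degree two lies in a plane. By linear independence, $k=2$.
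\end{proof}

\section{Closed-form estimators of Table \ref{tab}}\label{sec7}

We illustrate the two sides of the classification. Write $T_i=T(X_i)$ for a sample $X_1,\dots,X_n$.

\paragraph{Inverse Gaussian distribution with the Lindley weight.}
Let $T(X)$ have density proportional to $(1+z)z^{-3/2}e^{-az-b/z}$. For $T(x)=x/(1-x)$ this is the simplex distribution of \citet{BNJ}. With $\gamma=\sqrt{b/a}$, the likelihood equations are
\[
\overline T=\gamma+\frac{\gamma}{2a(1+\gamma)},\qquad
\overline{T^{-1}}=\frac1\gamma+\frac1{2b(1+\gamma)}.
\]
Hence $\widehat\gamma$ is the root in $(1/\overline{T^{-1}},\overline T)$ of the cubic $\overline{T^{-1}}\gamma^3-\gamma^2+\gamma-\overline T$, and
\[
\widehat a=\frac{\widehat\gamma}{2(1+\widehat\gamma)(\overline T-\widehat\gamma)},\qquad\widehat b=\widehat\gamma^{\,2}\,\widehat a.
\]
By Theorem~\ref{rat}, these formulas cannot be reduced to rational ones.

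\paragraph{Weighted gamma distributions.}
In type G, Theorems~\ref{main} and~\ref{elem} rule out an algebraic or definable ML estimator. A closed-form substitute is obtained by reweighting the estimator of \citet{YC}. With $\pi_i=P(T_i)^{-1}/\sum_jP(T_j)^{-1}$, put
\[
\frac1{\widehat a}=\sum_i\pi_iT_i\log T_i-\sum_i\pi_iT_i\sum_i\pi_i\log T_i,\qquad
\widehat b=\widehat a\sum_i\pi_iT_i.
\]
The function $1/P$ is bounded, and the weighted means converge almost surely to moments of the unweighted gamma law. Under that law, $\E(T)=b/a$ and ${\rm Cov}(T,\log T)=1/a$. These estimators are therefore strongly consistent and, by the delta method, asymptotically normal, for every generator and every weight in row G.

\end{document}
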